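\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tm}{t_{\rm mix}}
\newcommand{\one}{{\bf 1}}

\title{Scaling limits of averager-copier-voter networks beyond the mixing time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The large-scale behavior of hybrid opinion networks, in which agents average, copy or vote, is classified on all time scales much longer than the mixing time. For ergodic networks, with any placement of the three agent types and any initial opinions, the influence-weighted mean opinion is shown to have only two kinds of subsequential limits in finite-dimensional distribution: $\Xi$-Wright--Fisher processes, and means of Fleming--Viot processes with breakup. Every process of either kind is attained. Every $\Xi$-Wright--Fisher process, jumps included, is attained by undirected networks with a single voter. The classification is then used to obtain limit laws for the consensus time of networks that contain a voter and decide much more slowly than they mix.
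\end{abstract}

\section{Introduction}

Large consensus networks can often be described by a few aggregate variables. In an averaging network, every opinion relaxes to a conserved weighted mean. In a voter network that mixes quickly, this mean performs a Wright--Fisher diffusion, and the graph only sets the clock \cite{cox,oliveira,ccc}. Such descriptions make it possible to predict how and when a network decides without tracking its agents.

No comparable description is available for networks that combine graded and discrete updates. Xue and Roy \cite{xr} proposed a model of this kind, the hybrid multi-agent network (HMAN), in which each agent is an averager, a copier or a voter. They proved mean-square consensus on ergodic networks and showed that mixing the types can slow consensus greatly. For instance, their spectral measure of the consensus time is at least $n^2-1$ for an undirected network with one voter and $n-1$ averagers. Their two-moment analysis leaves open what the network does during this long period, and how the graph and the placement of types shape the decision process.

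In this paper, the possible behaviors of the influence-weighted mean opinion are determined completely, for ergodic networks observed on time scales much longer than their mixing times. No assumption is made on reversibility, degrees, influence weights, placement of types or initial opinions. Theorem~\ref{th:class} shows that every limit belongs to one of two explicit families. In the first, the mean opinion is a Markov process that may jump. In the second, it is the mean of a Markov process of opinion distributions. Theorem~\ref{th:real} shows that both families are attained in full, and that the first is attained by undirected networks with one voter. Thus one binary agent can make a network's opinion jump even though every agent has influence $1/n$.

Consequences for the consensus time are then developed, for networks that contain a voter and decide much more slowly than they mix. A limit law is found for the time spent undecided (Theorem~\ref{th:time}). The Wright--Fisher diffusion is shown to be the only limit if the network with its voters made into averagers is wise, in a sense adapted from \cite{gj} (Theorem~\ref{th:wise}). For networks without copiers, the law and mean of the time at which all agents agree to a small tolerance are obtained under a logarithmic strengthening of the separation of scales (Theorem~\ref{th:full}).

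Earlier studies of the HMAN, and of averaging with random actions, mainly concern convergence \cite{xr,shang1,shang2,leshem}. For pure voter models, diffusion limits and consensus-time estimates are due to \cite{cox,oliveira,ccc,kms}, and no novelty is claimed for that special case. The classification is modeled on that of M\"ohle and Sagitov \cite{ms} for unstructured exchangeable populations. The $\Xi$-coalescents of \cite{ms,schweinsberg} were obtained by separation of time scales in island models in \cite{tv}. The dual of the second family combines exchangeable fragmentation-coalescence \cite{berestycki} with nested coalescence \cite{bdls}. Walkers in a common random environment have been used to study averaging in \cite{epp}. The main difficulty here is that an arbitrary network comes with no given division into fast and slow states. That division has to be derived from the mixing assumption alone.

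\section{Hybrid Model and Limit Processes: Formulation}

An HMAN has $n\ge2$ agents, a row-stochastic {\em network matrix} $G=[g_{ij}]$, and an opinion vector $x[k]\in[0,1]^n$ with deterministic initial value. Given the past, all agents update simultaneously and independently:

1) An {\em averager} $i$ sets $x_i[k+1]=(Gx[k])_i$.

2) A {\em copier} $i$ draws $j$ with probability $g_{ij}$ and sets $x_i[k+1]=x_j[k]$.

3) A {\em voter} $i$ sets $x_i[k+1]=1$ with probability $(Gx[k])_i$, and $x_i[k+1]=0$ otherwise.

The numbers of agents of these types are $m_a,m_c,m_v$. Throughout, $G$ is ergodic (irreducible and aperiodic) with stationary distribution $\pi$. The network is {\em undirected} if $G$ is symmetric. The {\em mean opinion} $M[k]=\pi^Tx[k]$ is a martingale. Let
\[
d(k)=\max_i\|G^k(i,\cdot)-\pi\|_{TV},\qquad \tm=\min\{k\ge1:d(k)\le1/4\}.
\]
Thus $\tm$ is the worst-case time that pure averaging needs to bring every opinion within $1/4$ of its limit. We use the standard bound $d(l\tm)\le2^{-l}$ \cite{lp}. All limits below are taken along a sequence of HMANs, whose index is suppressed.

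\begin{definition}
A sequence $\gamma$ is a {\em slow time scale} if $\tm/\gamma\to0$. A process $Z$ is a {\em scaling limit} on this scale if the finite-dimensional distributions of $(M[\lfloor t\gamma\rfloor])_{t>0}$ converge to those of $(Z_t)_{t>0}$.
\end{definition}

The two families of limits are specified through their moments. Write $[r]=\{1,\ldots,r\}$.

A {\em merger law} assigns a finite rate to each partition of each $[r]$, other than the partition into singletons. The rates must be {\em exchangeable} (invariant under permutations) and {\em consistent} (the rate of a partition of $[r]$ is the sum of the rates of its extensions to $[r+1]$). In the associated coalescent, $r$ lineages merge according to each partition at its rate. Merger laws correspond bijectively to finite measures $\Xi$ on $\{w_1\ge w_2\ge\cdots\ge0:\sum_i w_i\le1\}$; see \cite{schweinsberg} and \cite[Proposition 3]{berestycki}. Under this correspondence, each pair merges at rate $\Xi(\{0\})$. In addition, at rate $\Xi(dw)/\sum_iw_i^2$ for $w\ne0$, each lineage independently takes color $i$ with probability $w_i$ (or stays uncolored), and lineages of equal color merge. Let $P_t(j,l)$ be the probability that $j$ lineages have become $l$ by time $t$.

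\begin{definition}
A {\em Type I process}, or $\Xi$-Wright--Fisher process, is a $[0,1]$-valued process, with any law for $Z_0$, such that
\begin{equation}\label{eq:I}
\E(Z_{t+u}^j\mid Z_{t'},\,t'\le t)=\sum_lP_u(j,l)Z_t^l\qquad\text{for all } j,t,u.
\end{equation}
\end{definition}

These processes are known in population genetics \cite{bbmst}. With $B_i$ independent Bernoulli$(z)$ variables, their generator on polynomials is
\begin{equation}\label{eq:gen}
{\cal L}f(z)=\tfrac12\Xi(\{0\})z(1-z)f''(z)+\int_{w\ne0}\E\Big[f\Big(z+\sum_iw_i(B_i-z)\Big)-f(z)\Big]\frac{\Xi(dw)}{\sum_iw_i^2}.
\end{equation}
The case $\Xi=\delta_0$ is the {\em standard Wright--Fisher diffusion}.

For the second family, a {\em state} $\eta$ is a partition of finitely many labels into {\em lineages}, together with a partition of the lineages into {\em clumps}. The state on $[r]$ with $r$ lineages in one clump is called {\em intact}. A {\em breakup law} $\kappa$ assigns finite, exchangeable and consistent rates to the other states on each $[r]$. For $c\ge0$, the {\em clump process} with parameters $(c,\kappa)$ has two kinds of transitions. Each pair of clumps fuses at rate $c$, keeping its lineages distinct. Each clump, with its lineages numbered $1,\ldots,r$, is rearranged according to $\eta$ at rate $\kappa(\eta)$. A breakup may therefore split a clump, merge some of its lineages, or both. Let $p_t(\eta,\eta')$ be the transition function. For a probability measure $\mu$ on $[0,1]$ and a state whose clumps contain $r_1,r_2,\ldots$ lineages, set
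\[
H(\mu,\eta)=\prod_i\int y^{r_i}\mu(dy).
\]

\begin{definition}
A {\em Fleming--Viot process with breakup} is a process of probability measures on $[0,1]$, with deterministic $\mu_0$, such that
\begin{equation}\label{eq:II}
\E(H(\mu_{t+u},\eta)\mid\mu_{t'},\,t'\le t)=\sum_{\eta'}p_u(\eta,\eta')H(\mu_t,\eta')\qquad\text{for all }\eta,t,u.
\end{equation}
A {\em Type II process} is its mean, $Z_t=\int y\,\mu_t(dy)$.
\end{definition}

Equation (\ref{eq:II}) prescribes all joint moments. One runs the clump process from the last observation time back to $0$, adjoins the clumps of each observation as its time is passed, and averages $H(\mu_0,\cdot)$. The same applies to (\ref{eq:I}). These moments determine the law and are continuous in the times and rates. By compactness, a process exists whenever its prescribed moments are limits of actual moments. Existence for all parameters will thus be a by-product of Theorem~\ref{th:real}.

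Finally, $\E Z_t^2$ is continuous for both types, and $\E(M[k']-M[k])^2=\E M[k']^2-\E M[k]^2$ for $k\le k'$. It therefore suffices to verify a scaling limit at a dense set of time vectors. Convergence then also holds with $\lfloor t\gamma\rfloor$ replaced by any $k$ such that $k/\gamma\to t>0$.

\section{Statistical Analysis and Classification of the Limits}

All moments of the HMAN can be computed by tracing opinions backward. Place finitely many labeled {\em lineages} on the agents. In one step, the lineages on an averager $i$ move independently according to row $i$ of $G$. Those on a copier make one common move. Those on a voter merge into one lineage, which then moves. Different agents act independently. Conditioning on one update and iterating gives the duality
\begin{equation}\label{eq:dual}
\E_x\prod_a x_{i_a}[k]=\E\prod_\ell x_{X_\ell[k]}.
\end{equation}
Here $x=x[0]$, the lineages start at the agents $i_a$, and the $X_\ell[k]$ are the positions of the lineages remaining after $k$ steps.

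Each label follows a random walk with matrix $G$, and each subset of labels is itself a lineage system. Disjoint sets of labels evolve independently until they first {\em meet}, that is, occupy a common agent.

The {\em voter-free network} is obtained by making every voter an averager. Its $k$-step update is a random linear map $\Psi_k$. Its lineages never merge and are called {\em free walkers}. Given the copiers' choices, they are independent Markov chains. The true lineages can be recovered from free walkers: whenever several surviving walkers share a voter, delete all but the one with the lowest label. Deleting factors in $[0,1]$ increases a product, so
\begin{equation}\label{eq:comp}
0\le\E_x\prod_ax_{i_a}[k]-\E\prod_a(\Psi_kx)_{i_a}\le\Prob(\text{some merger occurs within $k$ steps}).
\end{equation}

For two labels, let $\zeta\ge0$ be their first meeting time and $\tau\ge1$ the step at which they merge. Subscripts on $\Prob$ give their starting points, with $\pi\pi$ denoting independent samples from $\pi$.

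\begin{lemma}\label{lem:pair}
(a) The matrix $K_k=[\Prob_{ij}(\tau\le k)]$ is positive semidefinite, and $\Prob_{ij}(\tau>k+s)\le\Prob_{\pi\pi}(\tau>k)+2d(s)$.

(b) Let $q$ be the probability that two independent stationary walks meet in a given set of agents by time $k$. Among three such walks, the probability that the first meets both others in that set by time $k$ is at most $2q^{3/2}$.
\end{lemma}

\begin{IEEEproof}
By (\ref{eq:dual}), $K_k/4$ is the covariance matrix of $x[k]$ when $x[0]=\one/2$. Since updates are conditionally independent, $K_{k+1}-GK_kG^T$ is diagonal and nonnegative. Hence $K_{k+s}\ge G^sK_k(G^s)^T$ entrywise, which proves (a).

For (b), place voters on the given set and averagers elsewhere, and let $K=K_{k+1}$. Then $(K\pi)_i^2\le K_{ii}\,\pi^TK\pi\le q$ for every $i$. When the first two walks first meet in the set, the third has law $\pi$ and is independent of them. It meets the first in the set, at that time or within $k$ further steps, with probability at most $\sqrt q$. Adding the symmetric case gives the bound.
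\end{IEEEproof}

\begin{theorem}\label{th:class}
Consider any sequence of HMANs with ergodic network matrices, and any slow time scale $\gamma$. Every subsequence has a further subsequence along which a scaling limit exists and is of Type I or Type II.
\end{theorem}

\begin{IEEEproof}
Subsequences are taken freely. The disagreement in the voter-free network is measured by
\[
V(y)=\sum_i\pi_i(y_i-\pi^Ty)^2,\qquad D(k)=\sup_{x\in[0,1]^n}\E V(\Psi_kx).
\]
The function $D$ is nonincreasing. We may therefore assume either that $D(s)\to0$ for some $s=o(\gamma)$ (Case A), or that $D(\lfloor\epsilon_0\gamma\rfloor)\ge\epsilon_0$ for a fixed $\epsilon_0>0$ (Case B).

\medskip\noindent{\bf Case A.}
Let $Y(x)=\pi^T\Psi_sx$, where $\Psi_s$ uses fresh randomness. Start labels $1,2,\ldots$ at independent samples from $\pi$, with pairwise merging times $\tau_{ab}$. We may assume that $Y(x[0])$ converges in law, and that the array $(\tau_{ab}/\gamma)$ converges in law with entries in $[0,\infty]$. Let $\Pi_t$ be the exchangeable partition that joins $a$ and $b$ when the limiting entry is at most $t$. Let $P_t(j,l)$ be the probability that $\Pi_t$ has $l$ blocks on $[j]$; it is right-continuous in $t$. Call $t>0$ {\em regular} if it is not an atom of the limit of $\tau_{12}/\gamma$.

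If $k/\gamma\to t$ with $t$ regular, then uniformly in $x$,
\begin{equation}\label{eq:A1}
\E_xM[k]^j=\sum_lP_t(j,l)\,\E Y(x)^l+o(1).
\end{equation}
Indeed, a merger in the last $s$ steps has probability $o(1)$. By (\ref{eq:dual}) and (\ref{eq:comp}), the left side is $\E\prod_\ell(\Psi_sx)_{X_\ell[k-s]}+o(1)$, with $\Psi_s$ independent of the lineages. Each label's position has law $\pi$, so replacing all factors by $Y(x)$ costs at most $j\sqrt{D(s)}$.

Given $x[k]$, the mean of $Y(x[k])$ is $M[k]$. The lower bound in (\ref{eq:comp}), followed by (\ref{eq:A1}) at times $k$ and $k+s$, gives
\[
\E(Y(x[k])-M[k])^2\le\E M[k+s]^2-\E M[k]^2\to0.
\]
Hence, if also $k'/\gamma\to u$ with $u$ regular,
\begin{equation}\label{eq:A2}
\E(M[k+k']^j\mid x[0],\ldots,x[k])-\sum_lP_u(j,l)M[k]^l\to0\quad\text{in }L^1.
\end{equation}

Apply (\ref{eq:A1}) and (\ref{eq:A2}) with $x[0]=z\one$, for which $Y=z$, and compare powers of $z$. This gives $P_{t+u}=P_tP_u$ when $t,u,t+u$ are regular, and then for all $t,u>0$ by right-continuity. In particular $P_t(2,2)=e^{-\lambda t}$ for some $\lambda\in[0,\infty]$.

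If $\lambda=\infty$, the limit is constant in time with values in $\{0,1\}$, and so is of Type I with $\Xi=0$. If $\lambda<\infty$, then $P_t\to I$ as $t\downarrow0$, so $P_t=e^{tQ}$. For nontrivial partitions ${\cal P}$ of $[r]$, the numbers $t^{-1}\Prob(\Pi_t|_{[r]}={\cal P})$ are exchangeable, consistent, and at most $\binom r2\lambda$. A subsequential limit as $t\downarrow0$ is a merger law whose lineage count has generator $Q$. By (\ref{eq:A1}) and (\ref{eq:A2}), joint moments converge to those of the corresponding Type I process at all time vectors with regular increments. The law of $Z_0$ is the limit of that of $Y(x[0])$.

\medskip\noindent{\bf Case B.}
Fix $s$ with $\tm=o(s)$ and $s=o(\gamma)$. Clumps cannot be defined by common position, because walkers that travel together may rarely be on the same agent. They are instead defined through
\[
\beta(i,j)=\Prob_{ij}(\zeta\le s).
\]
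This is the probability that lineages from $i$ and $j$ coincide at time $s$ when all agents copy. Hence $1-\beta$ satisfies the triangle inequality.

{\em Step 1: meetings are rare.}
The voter-free update is the conditional expectation, given the true copiers' choices, of the update in which all agents copy. Since $V$ is convex, $D(k)\le\Prob_{\pi\pi}(\zeta>k)$. Also, by the Markov property,
\[
\Prob_{\pi\pi}(\zeta>l(s+k))\le(\Prob_{\pi\pi}(\zeta>k)+2d(s))^l.
\]
For small $t$, take $k=\lfloor t\gamma\rfloor$ and $l=\lfloor\epsilon_0/(2t)\rfloor$. Then $\liminf\Prob_{\pi\pi}(\zeta>k)\ge\epsilon_0^{1/l}$. Thus there is a constant $C$ with
\begin{equation}\label{eq:B1}
\limsup\Prob_{\pi\pi}(\zeta\le t\gamma)\le Ct\qquad(t>0).
\end{equation}

{\em Step 2: a pair changes status rarely.}
Fix $\epsilon\in\{1/4,1/5,\ldots\}$. Call a pair of positions {\em bound} if $\beta>1-\epsilon$ and {\em loose} if $\beta<\epsilon$. A pair that is not loose meets within $s$ steps with probability at least $\epsilon$. So (\ref{eq:B1}) gives, for independent walks,
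\begin{equation}\label{eq:B2}
\limsup\Prob_{\pi\pi}(\text{not loose at some time in }[0,\delta\gamma])\le C\delta/\epsilon.
\end{equation}
The same bound holds for free walkers, since a pair that stays loose does not meet.

Let $\delta_0=\epsilon^2/(4C)$. From any positions that are not bound, independent walks avoid each other during $[0,s]$ and stay loose during $[s,s+\delta_0\gamma]$ with probability at least
\[
\epsilon-2d(s)-\epsilon/4-o(1),
\]
which eventually exceeds $\epsilon/2$. No meeting occurs on this event, so it has the same probability for free walkers.

For a free pair, let $\sigma_1$ be the first time it is not bound. Let $\sigma_l'$ be the first time at or after $\sigma_l+s$ at which it is not loose. Let $\sigma_{l+1}$ be the first time at or after $\sigma_l'$ at which it is not bound. Given the past at $\sigma_l$, the event $\sigma_l'-\sigma_l\ge\delta_0\gamma$ has probability at least $\epsilon/2$. The expected number of $l$ with $\sigma_l\le T\gamma$ is therefore at most $(2/\epsilon)(T/\delta_0+1)$. On any interval at distance more than $s$ from all the times $\sigma_l,\sigma_l'$, the pair is {\em settled}: it is bound throughout or loose throughout.

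Consider a pair started {\em together} (at one sample from $\pi$) or {\em apart} (at independent samples). We may assume that the mean measures of the points $\sigma_l/\gamma,\sigma_l'/\gamma$ converge vaguely, for both starts and every $\epsilon$. Call $t>0$ {\em regular} if it is not an atom of any of these limits. All but countably many $t$ are regular, and for them
\begin{equation}\label{eq:B3}
\lim_{\delta\downarrow0}\limsup\Prob(\text{not settled on }[(t-\delta)\gamma,(t+\delta)\gamma])=0\quad\text{for every }\epsilon.
\end{equation}

{\em Step 3: a pair started together stays bound.}
Let $(X,X')$ be a free pair started together. We claim that, along a subsequence and for every $\epsilon$,
\begin{equation}\label{eq:B4}
\lim_{\delta\downarrow0}\limsup\Prob(\text{not bound at some time in }[0,\delta\gamma])=0.
\end{equation}
Fix a regular $t<\min(\epsilon_0,\epsilon_0/C)$ and let $k=\lfloor t\gamma\rfloor$. Suppose that $\E\beta(X[k],X'[k])\to0$. Then the pair's law at time $k+s$ is within $o(1)$ of $\pi\otimes\pi$ in total variation. By (\ref{eq:B1}), the law of a pair started apart is within $Ct+o(1)$ of $\pi\otimes\pi$ at that time. The two laws stay within $Ct+o(1)$ of each other afterward. But by (\ref{eq:dual}), $\E V(\Psi_{k'}x)$ is the difference between the two expectations of $x_{X[k']}x_{X'[k']}$. At $k'=\lfloor\epsilon_0\gamma\rfloor$ this contradicts the assumption of Case B.

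By (\ref{eq:B3}), we may thus assume that the event $F=\{\beta(X[k],X'[k])>1/2\}$ has probability bounded away from zero. At time $k+s$, start a third free walker $X''$ at the position of $X$. Given the past, $(X'',X')$ and $(X,X')$ have the same law. By (\ref{eq:B3}), the conditional probability given $F$ that both pairs stay bound for the next $\delta\gamma$ steps tends to one, in the same iterated limit. On that event $\beta(X,X'')>1-2\epsilon$ throughout. Given $F$, the common starting point of $X$ and $X''$ has law within $d(s)$ of $\pi$. Since $\epsilon$ is arbitrary, (\ref{eq:B4}) follows.

{\em Step 4: the lineages remember only their clumps.}
For a state $\eta$, define a law $\rho_\eta$ on lineage configurations as follows. Independently for each clump, start its lineages at one sample from $\pi$ and move them as free walkers for $s$ steps. Conversely, define the {\em observed state} of a configuration by taking as clumps the connected components of the relation $\beta>1/2$.

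Two unmerged labels have two states, ${\sf T}$ (one clump) and ${\sf A}$ (two clumps). We may assume that $\tau/\gamma$ converges in law under $\rho_{\sf T}$ and $\rho_{\sf A}$, and we remove the atoms of these limits from the regular times.

Now run the true lineages from $\rho_\eta$, with $j$ labels. Each pair is a free pair until it merges. So, in a short window around a regular time, with probability close to one there is no merger and every pair is settled. On this event, the triangle inequality shows that pairs within an observed clump are bound and all other pairs are loose. In particular, the observed state is constant on the window and commutes with restriction to subsets of labels.

Take a subsequence along which the laws of the observed states converge at a countable dense set of regular times. By the preceding paragraph, they converge to limits $p_t(\eta,\cdot)$ whenever $k/\gamma\to t$ with $t$ regular. These limits are continuous on the regular times and are compatible with permutation and restriction of labels. We claim that
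\begin{equation}\label{eq:B5}
\Big\|{\rm Law}(\text{configuration at time }k)-\sum_{\eta'}p_t(\eta,\eta')\rho_{\eta'}\Big\|_{TV}\to0.
\end{equation}

To prove this, condition on the configuration at time $k-2s$. Let $\eta'$ be its observed state, and choose a leader in each clump. Up to an event of probability $o(1)$, the lineages now move as free walkers until time $k$, and the leaders do not meet. Hence the conditional law of the leaders at time $k-s$ is that of independent samples from $\pi$, with an error of mean $o(1)$.

At time $k-s$, give each lineage a {\em substitute}: a free walker that starts at the position of that lineage's leader and uses the same copier choices. Once a substitute meets its own lineage, let it follow that lineage. Given the copiers' choices, this couples independent Markov chains in separate pairs, so the substitutes still form a system of free walkers. By (\ref{eq:B1}), substitutes from different clumps meet within $s$ steps with probability $o(1)$. Their conditional law at time $k$ is therefore $\rho_{\eta'}$, again with an error of mean $o(1)$.

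A lineage meets its substitute by time $k$ with probability $\beta$, evaluated at the positions of the lineage and its leader at time $k-s$. Except with probability $o(1)$, these pairs are all bound. The two configurations at time $k$ thus differ with probability at most $j\epsilon+o(1)$. Letting $\epsilon\downarrow0$ proves (\ref{eq:B5}).

Running both laws in (\ref{eq:B5}) forward gives $p_{t+u}=p_tp_u$ whenever $t,u,t+u$ are regular.

{\em Step 5: behavior at time zero.}
By (\ref{eq:B2}) and (\ref{eq:B4}), $p_t({\sf A},{\sf A})\to1$ and $p_t({\sf T},{\sf A})\to0$ as $t\downarrow0$. The probability of having merged is monotone in $t$, so $p_t({\sf T},{\sf T})$ has a limit $\alpha$. The semigroup identity gives $\alpha=\alpha^2$.

If $\alpha=1$, a union bound over pairs shows that $p_t\to I$ on all states. If $\alpha=0$, letting $u\downarrow0$ in $p_{t+u}=p_tp_u$ gives $p_t({\sf A},{\sf T})=0$. The states with one lineage per clump then form a closed class on which $p_t\to I$, and we work on this class only.

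In either case, $\|p_{t+u}-p_t\|_\infty\le\|p_u-I\|_\infty$ whenever $t,u,t+u$ are regular. So $p_t$ extends to a continuous semigroup, which for each finite label set is that of a finite Markov chain.

{\em Step 6: the transitions.}
Let $S$ be a union of clumps of $\eta$. We claim that a transition of positive rate which changes the state of $S$ leaves the state of its complement $S^c$ unchanged, and creates no clump that intersects both sets.

Couple the two groups with independent systems until they first meet, and let $k=\lfloor t\gamma\rfloor$ with $t$ regular. Let $E$ be the event that the observed state of $S$ at time $k$ differs from $\eta|_S$. Its limiting probability is $O(t)$. For $a\in S$, let $f_a$ be the probability, given the path of $a$, that an independent stationary walk meets $a$ by time $k$. Lemma~\ref{lem:pair}(b) and (\ref{eq:B1}) give $\limsup\E f_a^2=O(t^{3/2})$. By the Cauchy--Schwarz inequality,
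\[
\limsup\Prob(E,\text{ the groups meet by time }k)\le|S^c|\sum_{a\in S}\limsup\E(f_a\one_E)=O(t^{5/4}).
\]
For the independent systems, both states change with limiting probability $O(t^2)$. Moreover, some cross pair has $\beta>1/2$ at time $k$ with probability $o(1)$. Every transition excluded by the claim thus has $p_t=o(t)$, as required.

Taking $S$ to be one clump shows that a transition which alters a clump internally affects nothing else. By compatibility with restriction, its rate is the rate for that clump in isolation. These rates form a breakup law $\kappa$.

Any other transition fuses some two clumps. Taking $S$ to be their union shows that no third clump is involved. Restricting to one label from each shows that the total fusion rate is a constant $c$, independent of the clump sizes. Likewise, the rate $c'$ at which a given cross pair merges is independent of the sizes.

If $\alpha=1$, take clumps with $1$ and $r$ lineages. The single lineage can merge with at most one of the $r$ others, because neither clump changes internally. Thus $rc'\le c$ for all $r$, so $c'=0$ and $p_t$ is the transition function of the clump process. If $\alpha=0$, every fusion is a binary merger, and $p_t$ describes the coalescent with $\Xi=c\delta_0$.

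{\em Step 7: return to the opinions.}
Let $\mu(x)$ be the law of the entry of $\Psi_sx$ at an independent agent sampled from $\pi$. Its mean is $\pi^Tx$. By (\ref{eq:dual}), $H(\mu(x),\eta)$ is exactly the expectation of $\prod_\ell x_{X_\ell}$ under $\rho_\eta$. Hence (\ref{eq:dual}) and (\ref{eq:B5}) give, uniformly in $x$,
\[
\E_xH(\mu(x[k]),\eta)=\sum_{\eta'}p_t(\eta,\eta')H(\mu(x),\eta')+o(1)
\]
whenever $k/\gamma\to t$ with $t$ regular. We may assume that $\mu(x[0])\to\mu_0$. Iterating this identity gives convergence of all joint moments at time vectors with regular increments. If $\alpha=1$, the limit of $M$ is of Type II. If $\alpha=0$, the relevant functions $H$ are powers of the mean, and the limit is of Type I.
\end{IEEEproof}

\noindent{\em Remark 1:} The rates $\Xi,c,\kappa$ were constructed from the lineages alone. They depend on the networks and the placement of types, but not on the initial opinions.

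\noindent{\em Remark 2:} The separation of scales cannot simply be dropped. For the voter model on a lazy cycle, with $\gamma=n^2\asymp\tm$, the lineages converge to coalescing Brownian motions (compare \cite{cox}). From a constant initial opinion in $(0,1)$, $\E Z_t(1-Z_t)$ then involves infinitely many decay rates, whereas Types I and II allow at most two.

\section{Realization of the Limits}

It remains to determine which of these processes occur. All of them do, so the classification is exact.

\begin{theorem}\label{th:real}
Every Type I or Type II process is a scaling limit of ergodic HMANs on a slow time scale. For Type I, the networks can be chosen to be undirected, with exactly one voter.
\end{theorem}

\begin{IEEEproof}
If attainable processes converge to a process of Type I or II, then that process is attainable, by a diagonal argument at rational times. Approximations may therefore be made one after another.

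{\em Core and module.}
Take a {\em core} of $N$ copiers, whose initial empirical distribution tends to a given $\mu_0$. Attach a finite {\em module} of other agents, whose internal weights do not depend on $N$. Each core agent gives weight $\omega_g/N$ to module agent $g$, and spreads its remaining weight evenly over the core. Module agents spread any weight that they give to the core evenly. In the modules below, the whole network is strongly connected. As $N\to\infty$, we then have $\tm=O(1)$, and $\pi$ is asymptotically uniform on the core.

Lineages on one core agent form a clump. In each step, two clumps fuse with probability $(1+o(1))/N$, and a clump enters the module at $g$ with probability $\omega_g/N$. A visit to the module has bounded mean duration, so it overlaps another event with probability $O(1/N)$. Lineages that leave by a common move return as a clump; the others land on independent core agents. On the scale $\gamma=cN$, the lineages thus converge to the clump process with
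\begin{equation}\label{eq:module}
\kappa(\eta)=c\sum_g\omega_g\,\Prob(\text{an intact clump entering at $g$ returns in state }\eta).
\end{equation}
By (\ref{eq:dual}), the joint moments of the core's empirical distribution converge to those prescribed by (\ref{eq:II}).

{\em Type II.}
By continuity, assume $c>0$. Fix $h>0$ and an integer $L$. Let $\nu_L$ be the law at time $h$ of the clump process with parameters $(0,\kappa)$, started intact on $[L]$. For each $\eta$ in its support, create one averager $g$ with $\omega_g=\nu_L(\eta)/(ch)$, one voter for each lineage of $\eta$, and one copier for each clump of $\eta$. The averager gives weight $|B|/L$ to the voter of the lineage with label set $B$. That voter gives all its weight to the copier of its clump, which gives all its weight to the core.

A clump of $r$ lineages entering at $g$ returns in the state obtained by sampling $r$ labels of $\eta$ with replacement. The laws $\nu_L$ are exchangeable and consistent, so the rates (\ref{eq:module}) differ from $\nu_r/h$ by at most $\binom r2/(Lh)$. They converge to the prescribed $\kappa$ as $L\to\infty$ and then $h\downarrow0$.

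{\em Type I.}
Let $\mu_0$ be the law of $Z_0$. Now let $\nu_L$ be the law at time $h$ of the $\Xi$-coalescent started from the singletons of $[L]$. Fix a small $\delta>0$ and a large integer $R$, and put $c=\delta^{-3}$ and $N'=\lceil\delta^{-2}\rceil$. A {\em link} of weight $w$ between an agent and a set divides $w$ evenly among the symmetric edges that join them. The module consists of:
\begin{itemize}
\item One voter, linked with weight $1/2$ to a {\em reservoir} of $R$ averagers.
\item For each partition ${\cal P}$ in the support of $\nu_L$, an {\em entrance} averager $g$, linked to the core with weight $\omega_g=\delta^3\nu_L({\cal P})/h$.
\item For each block $B$ of each such ${\cal P}$, a {\em collector} of $N'$ copiers with mutual weights $1/(2N')$. It is linked to the entrance of ${\cal P}$ with weight $\delta^2|B|/L$, and to the voter with weight $\delta$.
\end{itemize}
For small $\delta$, self-loops complete the rows to one. The network matrix is symmetric and ergodic.

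Follow a clump of $r$ lineages from the entrance of ${\cal P}$, letting first $R\to\infty$ and then $\delta\downarrow0$. Each lineage leaves the entrance after a time of order $\delta^{-2}$. Independently of the others, it picks the collector of $B$ with probability $|B|/L+O(\delta)$. Lineages in one collector meet within a time of order $\delta^{-2}$, whereas leaving takes a time of order $\delta^{-3}$. So, with probability tending to one, at time $\delta^{-5/2}$ each occupied collector holds a single clump and none has been left.

These clumps leave at independent geometric times, and each goes to the voter with probability $1-O(\delta)$. There its lineages merge. The merged lineage enters the reservoir with probability $1-O(\delta)$, after a time of bounded mean. Two different clumps share the voter during this stage with probability tending to zero.

Afterward, each lineage makes excursions from the reservoir until it reaches the core. The number and durations of these excursions have laws that do not depend on $R$. The stays between them are geometric with mean $2R$. As $R\to\infty$, the probability that an excursion overlaps the activity of another lineage in the module, outside the reservoir, tends to zero. Thus there are no further mergers.

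The rates (\ref{eq:module}) have total mass at most $1/h$. We have shown that the merger rates they induce converge to $1/h$ times the law of ${\cal P}\sim\nu_L$, sampled with replacement. At the same time $c\to\infty$. With probability tending to one, all clumps therefore fuse between any two successive breakups or observation times, and again before time $0$ is reached. When there is one clump of $l$ lineages, $H(\mu_0,\cdot)=\E Z_0^l$. The joint moments thus converge to those of the Type I process with these merger rates. Letting $L\to\infty$ and then $h\downarrow0$ gives the prescribed $\Xi$.
\end{IEEEproof}

\noindent{\em Remark 3:} The construction for Type II uses directed edges. Which Type II processes arise on undirected networks is not determined here.

Type II behavior is illustrated by the complete graph $G=\one\one^T/n$, with $m_a$ and $m_v$ fixed and $\gamma=n$. The core argument gives $c=1$. A clump shatters into separate lineages at rate $m_a$, and merges into one lineage at rate $m_v$. Forward in time, opinions are resampled, are replaced by the current mean at rate $m_a$, and are replaced by a coin flip with that mean at rate $m_v$. For $m_v=0$, the clump process is the fast fragmentation-coalescence process of \cite{kprs}.

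\section{Laws of the Consensus Time}

From now on, each network has at least one voter. Define the {\em decision time scale}
\[
\theta=\E_{\pi\pi}\tau=(\pi\otimes\pi)^T(I-G_2)^{-1}\one,
\]
where $G_2$ is the transition matrix of two unmerged lineages. This is the second-moment matrix of \cite{xr}. The mean is finite because $K_{s+1}(i,j)\ge(G^s)_{iv}(G^s)_{jv}>0$ for a voter $v$ and large $s$. From $x[0]=z\one$, equation (\ref{eq:dual}) gives $\E M[k](1-M[k])=z(1-z)\Prob_{\pi\pi}(\tau>k)$.

The results below assume $\tm=o(\theta)$. On undirected networks, a union bound gives $\Prob_{\pi\pi}(\tau\le k)\le k/n$, so $\theta\ge n/2$. Without copiers, it gives $\theta\ge n^2/(2m_v)$. For undirected networks, the assumption thus holds for every placement if $\tm=o(n)$, and for every copier-free placement if $\tm=o(n^2/m_v)$.

\begin{theorem}\label{th:time}
Suppose that each network has a voter and $\tm=o(\theta)$. Take $\gamma=\theta$.

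(a) Every subsequential limit of $\tau/\theta$ under $\Prob_{\pi\pi}$ has mean one, and is an exponential variable or a sum of two independent exponential variables.

(b) Let $Z$ be a scaling limit along a subsequence. For all but countably many $\epsilon\in(0,1/2)$, the time spent undecided satisfies
\[
\frac1\theta\#\{k:\epsilon<M[k]<1-\epsilon\}\ \longrightarrow\ \int_0^\infty\one\{\epsilon<Z_t<1-\epsilon\}\,dt
\]
along that subsequence, in law and in all moments. Here $Z$ is taken to be right-continuous.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:pair}(a) and Markov's inequality eventually give $\Prob_{ij}(\tau>5\theta)\le1/2$ for all $i,j$. Hence
\begin{equation}\label{eq:tail}
\Prob_{ij}(\tau>k)\le2\cdot2^{-k/(5\theta)},
\end{equation}
and every limit of $\tau/\theta$ has mean one. By the proof of Theorem~\ref{th:class}, the limit is exponential except in Case B with $\alpha=1$. There the pair fuses at rate $c$, and then splits at some rate $a$ or merges at some rate $b$. The mean is finite, so $b,c>0$. The merging time has Laplace transform $bc/(u^2+(a+b+c)u+bc)$, whose denominator has real negative roots. This proves (a).

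In (b), the $r$th moment of the left side is the integral over $(0,\infty)^r$ of
\[
\Prob(\epsilon<M[\lfloor t_i\theta\rfloor]<1-\epsilon\text{ for all }i).
\]
By (\ref{eq:dual}), $\E M[k](1-M[k])\le\Prob_{\pi\pi}(\tau>k)$. So (\ref{eq:tail}) bounds the integrand by $C_\epsilon2^{-\max_it_i/5}$. The integrand converges almost everywhere unless $\epsilon$ or $1-\epsilon$ is an atom of $\int\Prob(Z_t\in\cdot)\,dt$, a locally finite measure on $(0,1)$. Dominated convergence gives the moments. They are at most $C_\epsilon r!\,(5/\ln2)^r$, so they determine the law.
\end{IEEEproof}

By Theorem~\ref{th:real}, the second moments do not determine the decision process. They do so, however, if copying alone does not randomize the outcome. Adapting the terminology of \cite{gj}, call the voter-free networks {\em wise} if
\[
W:=\sup_{x\in[0,1]^n,\ k\ge0}{\rm Var}(\pi^T\Psi_kx)\to0\qquad\text{and}\qquad\max_{i\text{ a copier}}\pi_i\to0.
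\]
Networks without copiers are automatically wise.

\begin{theorem}\label{th:wise}
Suppose that each network has a voter, $\tm=o(\theta)$, the voter-free networks are wise, and $M[0]\to z$. Then the scaling limit on the scale $\theta$ is the standard Wright--Fisher diffusion started at $z$.
\end{theorem}

\begin{IEEEproof}
Take a subsequence as in Theorem~\ref{th:class}, and let $F(t)=\lim\Prob_{\pi\pi}(\tau\le t\theta)$. By (\ref{eq:comp}),
\begin{equation}\label{eq:var}
\sup_x{\rm Var}_xM[k]\le v(k):=W+\Prob_{\pi\pi}(\tau\le k).
\end{equation}
By Remark 1, the rates may be identified from $x[0]=\one/2$. For this start, ${\rm Var}\,Z_t=F(t)/4$. Orthogonality of martingale increments and (\ref{eq:var}) give $F(1)/4\le lF(1/l)$ for every integer $l$. In Case B with $\alpha=1$ we would have $F(t)=O(t^2)$ and $F(1)>0$, a contradiction. So the limit is of Type I, $F(t)=1-e^{-t}$, and $\Xi$ has mass one.

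Every voter $i$ has $\pi_i^2\le\Prob_{\pi\pi}(\tau\le1)\to0$. Hence the largest influence $\pi_*$ of a copier or voter tends to zero. Let $\Delta_l=M[l+1]-M[l]$ and $a_l=\E(\Delta_l^2\mid x[l])\le\pi_*$. Given $x[l]$, the increment is a sum of independent centered terms bounded by $\pi_*$. Therefore
\[
\E(\Delta_l^4\mid x[l])\le3a_l^2+\pi_*^2a_l\le4\pi_*a_l.
\]
The Markov property and (\ref{eq:var}) also give
\[
\E\Big(\sum_{l<k}a_l\Big)^2\le2\sum_{l<k}\E\Big[a_l\,\E\Big(\sum_{l\le l'<k}a_{l'}\Bigm|x[l]\Big)\Big]\le2v(k)^2.
\]
Rosenthal's inequality for martingales \cite[Theorem 2.12]{hh} bounds $\E(M[k]-M[0])^4$ by a universal constant times $\E(\sum_{l<k}a_l)^2+\sum_{l<k}\E\Delta_l^4$. Thus $\E(Z_t-1/2)^4=O(t^2)$, and so ${\cal L}f(1/2)=0$ for $f(y)=(y-1/2)^4$. For this $f$, the integrand in (\ref{eq:gen}) at $1/2$ is positive for every $w\ne0$. Hence $\Xi=\delta_0$.

For the given initial opinions, (\ref{eq:var}) yields $\E(Z_t-z)^2\le t$, so $Z_0=z$. All subsequential limits therefore coincide.
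\end{IEEEproof}

On well-connected undirected networks, wisdom can be verified by counting agents.

\begin{corollary}
Suppose that $G$ is symmetric and all its eigenvalues other than $1$ lie in $[-1/2,1/2]$. If $m_v\ge1$, $m_a+m_v\to\infty$ and $M[0]\to z$, then the conclusion of Theorem~\ref{th:wise} holds for every placement of the types.
\end{corollary}

\begin{IEEEproof}
Here $\tm=O(\ln n)=o(\theta)$ and $\pi_i=1/n$, so it suffices to bound $W$. Write the voter-free dynamics as $y[k+1]=Gy[k]+\xi[k]$, and let $J=I-\one\one^T/n$. Set
\[
e_i=\sum_k\E\xi_i[k]^2,\qquad u_i=\sum_k\E(Jy[k])_i^2,\qquad U=\max_iu_i.
\]
The noise terms are orthogonal and vanish except at copiers. Hence $\sup_k{\rm Var}(\pi^Ty[k])=n^{-2}\sum_ie_i\le1/4$, and
\[
u_i=\sum_k(G^kJy[0])_i^2+\sum_je_j\sum_{l\ge0}(G^lJ)_{ij}^2<\infty.
\]
For a copier, $\E(y_i[k+1]-\pi^Ty[k])^2=\sum_jg_{ij}\E(Jy[k])_j^2$. This gives $e_i\le U$. Recentering at $\pi^Ty[k+1]$ adds at most $\E(\pi^T\xi[k])^2$, so $u_i\le(Gu)_i+5/4$. For any other agent, the displayed formula gives
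\[
u_i\le\sum_kd(k)^2+\tfrac14+U\sum_{l\ge1}4^{-l}=O(\ln n)+U/3.
\]
Stop a random walk when it first reaches an agent that is not a copier. The two bounds give $U\le\frac54h+O(\ln n)+U/3$, where $h$ is the largest mean stopping time.

Let $m=m_a+m_v$. The submatrix of $G$ on the copiers has norm at most $1-m/(2n)$, and the walk's law after $\lceil\log_2n\rceil$ steps is at most $2\pi$. So $h=O(\ln n+n/m)$. The variance of $\pi^Ty[k]$ is at most $U/n$, and hence $W=O(1/m+(\ln n)/n)\to0$.
\end{IEEEproof}

The complete-graph example shows that the condition $m_a+m_v\to\infty$ cannot be removed.

Finally, agreement of all the agents is considered. Let
\[
T_\epsilon=\min\{k\ge1:\max_{i,j}|x_i[k]-x_j[k]|\le\epsilon\}.
\]
The next result extends the mean-field law for voter models \cite{cox,oliveira} to any mixture of averagers and voters. The square-root term in its proof is analogous to the one in \cite{kms}.

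\begin{theorem}\label{th:full}
Suppose that each network has a voter and no copiers, $M[0]\to z$, $\epsilon\to0$, and $\tm\ln^3(n/\epsilon)=O(\theta)$. Then $T_\epsilon/\theta$ converges in law to the absorption time $T$ of the standard Wright--Fisher diffusion started at $z$, and
\[
\E T_\epsilon/\theta\ \to\ -2\big(z\ln z+(1-z)\ln(1-z)\big).
\]
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{th:wise} applies. Since a voter's opinion is binary, $M[T_\epsilon]$ is within $\epsilon$ of $0$ or $1$. The submartingale property gives
\[
(1-\epsilon)^j\,\Prob(T_\epsilon\le k)\le\E\big(M[k]^j+(1-M[k])^j\big).
\]
Passing to the limit and then letting $j\to\infty$ yields $\limsup\Prob(T_\epsilon\le t\theta)\le\Prob(T\le t)$.

For the reverse bound, start $L=\lceil\epsilon^{-2}\rceil$ lineages on every agent. We first show that few of them survive for a time of order $\theta$. Let $R=\theta/\tm$, $s=\tm\lceil2\log_2R\rceil$ and $q=\Prob_{\pi\pi}(\tau\le s)$. Then $q\to0$. Free walkers are now independent, so stationarity gives $1/2\le\Prob_{\pi\pi}(\tau\le2\theta)\le\lceil2\theta/s\rceil q$. Eventually, therefore, $q\ge s/(6\theta)$ and $d(s)\le R^{-2}\le q/8$.

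Run $j$ free walkers for a round of $2s$ steps. Join two by an edge if they meet at a voter during $[s,2s-1]$. Every edge has a deleted endpoint, so the number of lineages lost is at least the size of a maximum matching. That size is at least the number of edges minus the number of pairs of adjacent edges.

Suppose that $2\le j\le1/(4\sqrt q)$. For stationary walks, Lemma~\ref{lem:pair}(b) bounds the expected matching size below by
\[
\binom j2q-\binom j2(j-2)\,2q^{3/2}\ge\frac12\binom j2q.
\]
The actual positions at time $s$ reduce this by at most $j^2d(s)/2\le\frac14\binom j2q$. For larger $j$, divide the walkers into groups of size $\lfloor1/(4\sqrt q)\rfloor$. For all $j\ge2$, the expected loss in a round is thus at least $g(j)=c_0\min(j^2q,j\sqrt q)$, with $c_0>0$ universal.

Fix $j_*\ge2$. While $j>j_*$, the potential $\sum_{l\le j}1/g(\max(l,j_*))$ falls by at least one per round in expectation. The expected time to reach at most $j_*$ lineages is therefore
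\[
O\Big(\frac{s}{j_*q}+\frac{s\ln(nL)}{\sqrt q}\Big)=O\Big(\frac\theta{j_*}+\sqrt{s\theta}\,\ln(nL)\Big)=O(\theta/j_*)+o(\theta),
\]
where the last step uses $\ln(nL)=O(R^{1/3})$.

Given $0<\delta<t$, choose $j_*$ so that at most $j_*$ lineages remain at time $\lfloor\delta\theta\rfloor$, with probability at least $1-\delta-o(1)$. For any list of at most $j_*$ agents and any $k'\ge s$, (\ref{eq:comp}) gives
\[
\E\prod_ax_{i_a}[k']\ge\E\prod_a(G^sx[k'-s])_{i_a}\ge\E M[k'-s]^{j_*}-j_*d(s).
\]
With $k=\lfloor t\theta\rfloor$, duality now yields
\[
\liminf\E\prod_ix_i[k]^L\ge\E Z_{t-\delta}^{j_*}-\delta\ge\Prob(Z_{t-\delta}=1)-\delta.
\]
The expectation on the left is at most $\Prob(\min_ix_i[k]\ge1-\epsilon)+(1-\epsilon)^L$, and $(1-\epsilon)^L\to0$. The same argument applies to $\one-x[k]$, and the two events are disjoint. Letting $\delta\downarrow0$ gives $\liminf\Prob(T_\epsilon\le t\theta)\ge\Prob(T<t)$. Convergence in law follows.

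The mean of $T$ is the stated expression, which solves $\frac12z(1-z)f''=-1$ with zero boundary values and is at most $2\ln2$. The convergence just proved holds for every sequence of initial opinions whose means converge. By compactness, $\inf_x\Prob_x(T_\epsilon\le4\theta)\ge1/2$ eventually. The Markov property then gives uniform exponential tails for $T_\epsilon/\theta$, so the means converge.
\end{IEEEproof}

For undirected networks without copiers, the dependence of $\theta$ on the graph and on the placement of the voters is explicit:
\[
\theta=1+\frac{n^2}{\one^TA^{-1}\one},\qquad A_{uv}=\sum_{k\ge0}\big((G^k)_{uv}^2-n^{-2}\big)\quad(u,v\text{ voters}).
\]
This is the usual first-entrance identity for the chain $G\otimes G$. If $h$ is the law of the voter at which two stationary walks first meet among the voters, then splitting the visits to $(v,v)$ at that time gives $Ah=n^{-2}(\theta-1)\one$. The matrix $A$ is invertible because it is a proper principal submatrix of a positive semidefinite matrix whose kernel consists of the constants. For example, with a single voter $v$ and $M[0]\to1/2$, the assumptions of Theorem~\ref{th:full} give
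\[
\E T_\epsilon=(2\ln2+o(1))\,n^2\sum_{k\ge0}\big((G^k)_{vv}^2-n^{-2}\big).
\]
The $n^2$ slowdown found in \cite{xr} thus acquires an exact constant, determined by the return probabilities of a random walk to the voter.

\end{document}
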